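# THE EXACT RATE OF UNIFORM MIXING FOR THE ROOT-n CENTRAL LIMIT THEOREM AND FOR ESTIMATING FUNCTIONALS OF A DENSITY

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $\lambda(n)$ decrease to zero. We prove that $S_n/\sqrt n$ has a normal limit, possibly degenerate, for every centered square integrable stationary sequence with uniform mixing coefficients $\phi(n)\le\lambda(n)$ if and only if
$$\sum_{n\ge2}\frac{\lambda(n)}{n\sqrt{\log n}}<\infty .$$
The critical rate is thus $(\log n)^{-1/2}$, whereas the borderline in Ibragimov's sufficient condition is $(\log n)^{-2}$. For every $\lambda$ we find the largest possible value of $\operatorname{Var}S_n/(n\operatorname{Var}S_1)$, up to constants in front and in the exponent. Over a class of twice differentiable densities, the same series decides whether the distribution function, a quantile and $\int\gamma f^2$ (for bounded, nondegenerate $\gamma$) have minimax error of order $n^{-1/2}$. The failure rate at a point has minimax error of order $n^{-2/5}$ if and only if $\lambda(n)=O((\log n)^{-1/2})$.

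AMS Subject Classification: 60F05, 60G10, 62G05

Keywords: Uniform mixing, central limit theorem, distribution function, quantile, failure rate, minimax error.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are observed from a stationary sequence with density $f$, distribution function $F$ and uniform mixing coefficients $\phi(n)$. Given a kernel $K$ and a bandwidth $a_n$, put
$$f_n(x)=\frac1{na_n}\sum_{t=1}^nK\Big(\frac{x-X_t}{a_n}\Big),\qquad F_n(x)=\int_{-\infty}^xf_n(y)\,dy. \tag{1.1}$$
The quantile $\xi_p$, the failure rate $r=f/(1-F)$ and the functional $\theta(F)=\int\gamma f^2$ are then estimated by
$$\hat\xi_p=\inf\{x:F_n(x)\ge p\},\qquad r_n=\frac{f_n}{1-F_n},\qquad \theta_n(F)=\int\gamma f_n^2. \tag{1.2}$$
For independent data see Nadaraya [9] and Watson and Leadbetter [13]. Abdul-Al [1] studied these estimates under $\sum\phi(n)<\infty$ or $\sum\phi^{1/2}(n)<\infty$, in places with conditions on the joint densities. We ask how slowly $\phi(n)$ may decrease before the rates of the independent case are lost.

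This rests on a question about partial sums $S_n$ of centered square integrable variables. Ibragimov [5] proved that $S_n/\sqrt n$ is asymptotically normal when $\sum\phi^{1/2}(n)<\infty$. His later theorem for maximal correlation coefficients [6] weakens this to
$$\sum_k\phi^{1/2}(2^k)<\infty . \tag{1.3}$$
To our knowledge (1.3) is the weakest rate condition known to suffice. For maximal correlation coefficients the theory is essentially sharp; see Peligrad [11], Bradley [4] and Matsui [8]. We show that for uniform mixing (1.3) is far from sharp, and we find the exact condition.

Call a nonincreasing sequence $\lambda(n)\in[0,1]$ with limit zero a *rate*. Let $\mathcal M(\lambda)$ be the class of strictly stationary sequences with $\phi(n)\le\lambda(n)$ for all $n$, and put
$$\Lambda(n)=\sum_{1\le k\le\log_2n}\frac{\lambda(2^k)}{\sqrt k}. \tag{1.4}$$
Then $\Lambda$ is bounded if and only if
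$$\sum_{n\ge2}\frac{\lambda(n)}{n\sqrt{\log n}}<\infty. \tag{1.5}$$

First, in Section 3, we prove that every square integrable sequence in $\mathcal M(\lambda)$ satisfies
$$\operatorname{Var}S_n\le C_\lambda\,n\,e^{C\Lambda(n)}\operatorname{Var}X_1 . \tag{1.6}$$
In particular, $\operatorname{Var}S_n\le n\exp(o(\sqrt{\log n}))$ for every square integrable stationary uniformly mixing sequence. Under (1.5) the central limit theorem holds, and the limiting variance is positive unless $\operatorname{Var}S_n$ is bounded.

Second, in Section 4, we show that (1.6) is sharp apart from the constants. Whenever (1.5) fails, some centered $\pm1$-valued sequence in $\mathcal M(\lambda)$ has $S_n/\sqrt n$ unbounded in probability. Theorem 4.4, which combines the two directions, is our main result. It concerns the norming $\sqrt n$. We do not address Ibragimov's conjecture on $S_n/\sqrt{\operatorname{Var}S_n}$ in the absence of any rate.

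Third, in Sections 5 to 8, we treat the four estimation problems over a class of twice differentiable densities, with no condition on joint densities. When $\lambda(n)$ is of order $(\log n)^{-b}$, the minimax errors are as follows. Here $\Theta(u)$ denotes a quantity between two positive multiples of $u$.

| | $F(x)$, $\xi_p$, $\theta(F)$ | $r(x)$ |
|---|---|---|
| $b>1/2$ | $n^{-1/2}$ | $n^{-2/5}$ |
| $b=1/2$ | $n^{-1/2}(\log n)^{\Theta(1)}$ | $n^{-2/5}$ |
| $0<b<1/2$ | $n^{-1/2}\exp\Theta((\log n)^{1/2-b})$ | $n^{-2/5}\exp\Theta((\log n)^{1/2-b})$ |

The classical argument bounds the correlation of two adjacent blocks of length $2^j$ separately for each $j$. But $\phi(n)$ compares the past with the whole future, so it constrains all these correlations at once. Roughly, their squares, summed over $2^j\ge n$, cannot exceed $C\phi(n)^2$. Square summability of this kind is familiar for absolutely regular Gaussian sequences [7], and that case suggested our approach.

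## 2. Preliminaries

Let $\{X_t,\ t\in\mathbb Z\}$ be strictly stationary and let $\mathcal F_s=\sigma(X_t:t\le s)$. The coefficient $\phi(n)$ is the least number such that
$$|P(A\cap B)-P(A)P(B)|\le\phi(n)P(A),\qquad A\in\mathcal F_0,\ B\in\sigma(X_t:t\ge n). \tag{2.1}$$
For a real function $h$ write $\sigma_n^2=\sigma_n^2(h)=\operatorname{Var}\sum_{t=1}^nh(X_t)$. The letters $c,C$ denote positive absolute constants, and $C_\lambda$ depends only on $\lambda$. Their values may change between occurrences. We set $\lambda(x)=\lambda(\lceil x\rceil)$ and $\varepsilon_0=2^{-14}$.

We use two known results.

**Lemma 2.1** (Ibragimov; see [2], Section 20). Let $U$ be $\mathcal F_0$-measurable, and let $V$ and $B$ be measurable with respect to $\sigma(X_t:t\ge n)$. If $p,q>1$ and $1/p+1/q=1$, then
$$|\operatorname{Cov}(U,V)|\le2\phi(n)^{1/p}\|U\|_p\|V\|_q .$$
Also $|P(B|\mathcal F_0)-P(B)|\le\phi(n)$ and $|E(V|\mathcal F_0)-EV|\le2\phi(n)\|V\|_\infty$ almost surely.

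**Lemma 2.2** (Peligrad [10]). A centered, square integrable, strictly stationary sequence with $\phi(n)\to0$ and $\liminf\sigma_n^2/n>0$ satisfies the weak invariance principle with norming $\sigma_n$. In particular $S_n/\sigma_n\xrightarrow{D}N(0,1)$.

In the next two lemmas we assume the following.

(i) $\{Y_t\}$ is stationary with $\phi(1)\le\varepsilon\le\varepsilon_0$, and $\mathcal F_s$ is its filtration.

(ii) $T_k=\eta_1+\dots+\eta_k$ for $0\le k\le n$, where $\eta_t$ is a real function of $Y_t$ which may depend on $t$.

(iii) The number $x\ge0$ satisfies $P(|T_t-T_s|>x)\le\varepsilon_0$ for all $0\le s<t\le n$.

The first lemma contains the inequalities of Ottaviani and Hoffmann-Jørgensen, adapted to uniform mixing as in [10].

**Lemma 2.3.** For every $s<n$, $P(\max_{t>s}|T_t-T_s|>2x)\le2\varepsilon_0$. For $1\le p\le6$,
$$\|T_n\|_p\le4x+8\Big(\sum_tE|\eta_t|^p\Big)^{1/p}. \tag{2.2}$$

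*Proof.* Put $M=\max_k|T_k|$ and $\eta^*=\max_t|\eta_t|$. By Lemma 2.1, $P(|T_n-T_k|>x\,|\,\mathcal F_k)\le2\varepsilon_0$. Stopping when $|T_k|$ first exceeds $y+x$, and when it first exceeds $y$, gives respectively
$$P(M>y+x)\le2P(|T_n|>y),\qquad P(|T_n|>2y+x)\le2\varepsilon_0P(M>y)+P(\eta^*>y).$$
The first inequality with $y=x$, applied to the sums starting at $s$, proves the first assertion. Together the two give
$$P(M>2y+2x)\le4\varepsilon_0P(M>y)+2P(\eta^*>y).$$
Integrating against $py^{p-1}dy$, we get $\|M\|_p\le2x+2(4\varepsilon_0)^{1/p}\|M\|_p+4\|\eta^*\|_p$. Since $(4\varepsilon_0)^{1/p}\le1/4$, (2.2) follows. ∎

The second lemma uses a stopping argument of John–Nirenberg type. Its point is that the bound is linear in $\varepsilon$.

**Lemma 2.4.** If in addition $E\eta_t=0$ and $|\eta_t|\le B$ for all $t$, then
$$|E(T_n|\mathcal F_0)|\le4\varepsilon(2x+B)\quad\text{a.s.} \tag{2.3}$$

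*Proof.* Let $D=\max_s\|E(T_n-T_s|\mathcal F_s)\|_\infty$, which is finite. Fix $s<n$ and let $G=\{\max_{t>s}|T_t-T_s|>2x\}$. On $G$ let $\nu$ be the first $t>s$ with $|T_t-T_s|>2x$, and off $G$ let $\nu=n$. Write $T_n-T_s=V+R$ with $V=T_\nu-T_s$.

Both $G$ and $V$ depend only on $Y_{s+1},\dots,Y_n$, and $|V|\le2x+B$. Conditioning on $\mathcal F_t$ on the event $G\cap\{\nu=t\}$, and using Lemmas 2.1 and 2.3, we obtain
$$|E(R|\mathcal F_s)|\le D\,P(G|\mathcal F_s)\le D/4 .$$
Hence $|EV|=|ER|\le D/4$. By Lemma 2.1, $|E(V|\mathcal F_s)|\le D/4+2\varepsilon(2x+B)$. Therefore $D\le D/2+2\varepsilon(2x+B)$. ∎

**Lemma 2.5.** Suppose that $\phi(\tau)\le\varepsilon_0$ and $Eh^2(X_0)\le1$. Then

(a) $\sigma_n\le C\tau n^{0.55}$;

(b) $\sigma_n\le C\tau\sqrt n$ whenever $nP(h(X_0)\ne0)\le1$.

*Proof.* Splitting the indices into residue classes modulo $\tau$, we may take $\tau=1$. Lemma 2.1 gives $\sigma_{2m}^2\le2(1+2^{-6})\sigma_m^2$, and (a) follows from the binary expansion of $n$. Part (b) is trivial if $\varepsilon_0n<1$. Otherwise cut the sum into a bounded number of pieces of length at most $\varepsilon_0n$, and apply (2.2) to each with $x=0$ and $p=2$. ∎

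## 3. The Variance of the Partial Sums

The following proposition treats $J$ dyadic scales together.

**Proposition 3.1.** Let $\{Y_t\}$ be a real stationary sequence with $EY_0=0$, $EY_0^2=1$ and $\phi(1)\le\varepsilon\le\varepsilon_0$. Put
$$v_j=2^{-j}E(Y_1+\dots+Y_{2^j})^2,\qquad w_j=\max_{0\le i\le j}\sqrt{v_i}.$$
Then for every $J\ge1$,
$$\Delta:=\sum_{j=0}^{J-1}\frac{|v_{j+1}-v_j|}{w_j^2}\le C\big(\varepsilon\sqrt J+J^{-1/12}\big). \tag{3.1}$$
Moreover, $v_j\le e^\Delta$ and $|v_j-1|\le\Delta e^\Delta$ for $0\le j\le J$.

*Proof.* The last assertion follows from $w_{j+1}^2\le w_j^2+|v_{j+1}-v_j|$ and $w_0=1$. We prove (3.1) in five steps. Write $Y=Y_0$. The index $j$ runs over $0\le j<J$.

**(1) Truncation.** Let $U_j=\sum_{-2^j<t\le0}Y_t$ and $V_j=\sum_{0<t\le2^j}Y_t$. Then
$$v_{j+1}-v_j=2^{-j}EU_jV_j .$$
Lemma 2.1 shows that $1\le w_j\le w_{j+1}\le1.01\,w_j$. By binary expansion, a sum of at most $2^j$ consecutive $Y_t$ has $L^2$ norm at most $4\cdot2^{j/2}w_j$.

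For $i\ge0$ put
$$A=2^8J^{1/4},\qquad b_i=A2^{i/2},\qquad p_i=P(|Y|>b_i).$$
Then $2^ip_i\le A^{-2}\le\varepsilon_0/4$. Summing geometric series inside the expectation, we find for $p=0,\ 1,\ 6/5$ that
$$\sum_{i\ge0}b_i^{2-p}E|Y|^p1(|Y|>b_i)\le C,\qquad\sum_{i\ge0}b_i^{-4}EY^61(|Y|\le b_i)\le C. \tag{3.2}$$

Write $U_j=U_j'+U_j''$ and $V_j=V_j'+V_j''$, where one prime keeps the terms with $|Y_t|\le b_j$ and two primes keep the others. Then $\Delta\le I_1+I_2+I_3$, where
$$I_1=\sum_j\frac{|\operatorname{Cov}(U_j,V_j')|}{2^jw_j^2},\quad I_2=\sum_j\frac{|\operatorname{Cov}(U_j',V_j'')|}{2^jw_j},\quad I_3=\sum_j\frac{|\operatorname{Cov}(U_j'',V_j'')|}{2^j}.$$

**(2) The term $I_2$.** Let $y_j=\|U_j'\|_6/(2^{j/2}w_j)$ and $z_j=\|V_j''\|_{6/5}/2^{j/2}$. Truncation changes a block of length $2^j$ with probability at most $\varepsilon_0/4$. So (2.2) applies to $U_j'$ with $x=C2^{j/2}w_j$, and to $V_j''$ with $x=0$. With (3.2) this gives
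$$\sum_jy_j^6\le C(J+A^4)\le CJ,\qquad\sum_jz_j^{6/5}\le CA^{-4/5}\le CJ^{-1/5}. \tag{3.3}$$
By Lemma 2.1 with $p=6$ and Hölder's inequality,
$$I_2\le2\varepsilon^{1/6}\sum_jy_jz_j\le C\varepsilon^{1/6}. \tag{3.4}$$

**(3) A bound on conditional means.** Put $\mu_j=E(V_j'-EV_j'|\mathcal F_0)/(2^{j/2}w_j)$. We claim that almost surely, for all $\mathbf c=(c_j)\in\mathbb R^J$,
$$\Big|\sum_jc_j\mu_j\Big|\le C\varepsilon\big(\|\mathbf c\|_2+A\|\mathbf c\|_\infty\big). \tag{3.5}$$
It suffices to prove this for each fixed rational $\mathbf c$. For $1\le t\le2^{J-1}$ let
$$\eta_t=\sum_{j:\,2^j\ge t}\frac{c_j}{2^{j/2}w_j}\Big[Y_t1(|Y_t|\le b_j)-EY1(|Y|\le b_j)\Big].$$
Then $E(\sum_t\eta_t|\mathcal F_0)=\sum_jc_j\mu_j$. Since $|y|\sum_{j:\,b_j\ge|y|}2^{-j/2}\le4A$ for every $y$, we have $|\eta_t|\le8A\|\mathbf c\|_\infty$. By Lemma 2.4, it remains to verify condition (iii) of Section 2 with $x=C\|\mathbf c\|_2$.

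Define $\eta_t^0$ like $\eta_t$, with $Y_t$ in place of the square bracket. By (3.2),
$$E\sum_t|\eta_t-\eta_t^0|\le2\|\mathbf c\|_\infty\sum_j2^{j/2}E|Y|1(|Y|>b_j)\le C\|\mathbf c\|_2 . \tag{3.6}$$
The sum of $\eta_t^0$ over any interval has the form $\sum_jc_jD_j/(2^{j/2}w_j)$, where $D_j$ is a sum of at most $2^j$ consecutive $Y_t$.

Let $G$ be the spectral measure of $\{Y_t\}$. Divide $[-\pi,\pi]$ into the bands
$$\Omega_0=\{|\omega|>\tfrac12\},\qquad\Omega_k=\{2^{-k-1}<|\omega|\le2^{-k}\}\ \ (0<k<J),\qquad\Omega_J=\{|\omega|\le2^{-J}\}.$$
We have $|\sum_{t=1}^{2^k}e^{it\omega}|\ge c2^k$ for $|\omega|\le2^{-k}$, and $G$ has mass one. Hence $G(\Omega_k)\le C2^{-k}w_k^2$. On $\Omega_k$ the trigonometric sum corresponding to $D_j$ has modulus at most $C2^{\min(j,k)}$. Therefore
$$\operatorname{Var}\sum_j\frac{c_jD_j}{2^{j/2}w_j}\le C\sum_{k=0}^J\Big(\sum_j|c_j|\,2^{-|j-k|/2}\frac{w_k}{w_j}\Big)^2\le C\sum_{k=0}^J\Big(\sum_j|c_j|\,(3/4)^{|j-k|}\Big)^2\le C\|\mathbf c\|_2^2 .$$
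Chebyshev's inequality, and Markov's inequality applied to (3.6), now give (iii). This proves (3.5).

**(4) The term $I_1$.** Put $\tilde U_j=U_j/(2^{j/2}w_j)$, so that $E\tilde U_j^2\le1$ and $I_1\le E\sum_j|\tilde U_j\mu_j|$. By (3.3) and (3.2),
$$E\max_j|\tilde U_j|\le\Big(\sum_jy_j^6\Big)^{1/6}+\sum_j2^{j/2}E|Y|1(|Y|>b_j)\le CJ^{1/6}.$$
Since (3.5) holds for all $\mathbf c$ simultaneously, we may take $c_j=|\tilde U_j|\operatorname{sgn}\mu_j$. This yields
$$I_1\le C\varepsilon\big(\sqrt J+AJ^{1/6}\big)\le C\varepsilon\sqrt J. \tag{3.7}$$

**(5) The term $I_3$.** The products of the means contribute at most $CA^{-2}$, by (3.2). Put $\chi_{i,t}=1(|Y_t|>b_i)$, so that
$$|Y_t|1(|Y_t|>b_j)\le\sqrt2\sum_{i\ge j}b_i\chi_{i,t}.$$
A lag $u$ occurs in the product $U_j''V_j''$ at most $u$ times, and only if $u<2^{j+1}$. Also $\sum_{j:\,2^{j+1}>u}u2^{-j}\le4$. Consequently
$$\sum_j2^{-j}E|U_j''V_j''|\le8\sum_{0\le i\le k}b_ib_kH_{ik},\qquad H_{ik}=\sum_{0<|u|<2^{i+1}}E\chi_{k,0}\chi_{i,u}.$$

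Fix $i\le k$, and put $m=2^{i+1}$ and $N_l=\sum_{t=1}^{2m}\chi_{l,t}$. Since $\chi_{k,t}\le\chi_{i,t}$, counting ordered pairs of distinct times gives
$$mH_{ik}\le EN_k(N_i-1)_+ .$$
For $l\ge i$ we have $P(N_l\ge1)\le2mp_l\le4A^{-2}$. Put $\zeta=\varepsilon+4A^{-2}\le1/2$. Stopping at the $q$-th exceedance shows that $P(N_l\ge q+1)\le\zeta P(N_l\ge q)$ for $q\ge1$. Thus
$$EN_k^{6/5}\le Cmp_k,\qquad E(N_i-1)_+^6\le C\zeta mp_i ,$$
and Hölder's inequality gives $H_{ik}\le C\zeta^{1/6}p_i^{1/6}p_k^{5/6}$. Finally,
$$b_ib_k\,p_i^{1/6}p_k^{5/6}\le2^{-(k-i)/3}\big(b_i^2p_i+b_k^2p_k\big).$$
By (3.2), $I_3\le C\zeta^{1/6}\le C(\varepsilon^{1/6}+J^{-1/12})$.

If $\varepsilon^{5/6}\ge J^{-1/2}$, then $\varepsilon^{1/6}\le\varepsilon\sqrt J$. Otherwise $\varepsilon^{1/6}\le J^{-1/10}$. So (3.4), (3.7) and the bound on $I_3$ prove (3.1). ∎

**Theorem 3.2.** Let $\lambda$ be any rate, $\{X_t\}\in\mathcal M(\lambda)$ and $Eh^2(X_0)<\infty$. Then
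$$\sigma_n^2(h)\le C_\lambda\,n\,e^{C\Lambda(n)}\operatorname{Var}h(X_0). \tag{3.8}$$
If $P(h(X_0)\ne0)\le n^{-1/8}$, then also
$$\sigma_n^2(h)\le C_\lambda\,n\exp\big(C\lambda(n^{1/64})\sqrt{\log n}\big)\,Eh^2(X_0). \tag{3.9}$$

*Proof.* We may assume that $Eh^2(X_0)=1$, after centering $h$ in the case of (3.8). Put $s_k=2^{-k/2}\sigma_{2^k}$. By binary expansion,
$$\sigma_n\le4\sqrt n\max_{2^k\le n}s_k .$$

Let $J\ge4$ be a power of 2 with $\lambda(2^{J/4})\le\varepsilon_0$. Cut the time axis into blocks of length $2^J$. Let $Y_i^*$ be the centered sum of the last $2^{J/4}$ terms of the $i$-th block, and $Y_i$ the centered sum of its other terms. Both sequences are stationary with $\phi(1)\le\lambda(2^{J/4})$. For $0\le j\le J$, Lemma 2.5(a) gives
$$\|Y_1^*+\dots+Y_{2^j}^*\|_2\le C2^{0.55j+J/4}\le C2^{(J+j)/2}\,2^{-J/5}.$$
Therefore
$$\big|s_{J+j}-2^{-J/2}\|Y_1\|_2\sqrt{v_j}\,\big|\le C2^{-J/5},$$
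where $v_j$ is formed from $Y_i/\|Y_1\|_2$. (Take $v_j=1$ if $Y_1=0$.) Put $\Delta_J=\lambda(2^{J/4})\sqrt J+J^{-1/12}$. Proposition 3.1 yields, for $0\le j\le J$,
$$1+s_{J+j}\le(1+s_J)e^{C\Delta_J},\qquad|s_{J+j}-s_J|\le C(1+s_J)\Delta_Je^{C\Delta_J}. \tag{3.10}$$

By monotonicity,
$$\lambda(2^{J/4})\sqrt J\le C\sum_{J/8<i\le J/4}\frac{\lambda(2^i)}{\sqrt i}.$$
So the sum of $\Delta_J$ over the powers of 2 with $4\le J\le\log_2n$ is at most $C+C\Lambda(n)$. Up to the first permitted value of $J$ we have $s_k\le2^{k/2}\le C_\lambda$. Iterating (3.10) proves (3.8).

For (3.9) we may take $n$ large. Let $J_0$ be the largest power of 2 with $2^{J_0}\le n^{1/8}$. Then $16J_0>\log_2n$ and $2^{J_0/4}\ge n^{1/64}$. Lemma 2.5(b) gives $s_k\le C_\lambda$ for $k\le J_0$. Now apply (3.10) with $J=J_0,\ 2J_0,\ 4J_0,\ 8J_0$. ∎

**Theorem 3.3.** Assume the following conditions:

(i) $\{X_t\}\in\mathcal M(\lambda)$, where $\lambda$ satisfies (1.5);

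(ii) $Eh(X_0)=0$ and $Eh^2(X_0)<\infty$.

Then $\sigma^2(h)=\lim\sigma_n^2/n$ exists and is finite, and
$$n^{-1/2}\sum_{t=1}^nh(X_t)\xrightarrow{D}N(0,\sigma^2(h)). \tag{3.11}$$
If $\sup_n\sigma_n=\infty$, then $\sigma^2(h)>0$ and the weak invariance principle holds.

Under (1.3), the positivity of the limit is due to Bradley [3].

*Proof.* The $\Delta_J$ are now summable over the powers of 2. By (3.10) there is a number $\sigma$ such that
$$|2^{-k/2}\sigma_{2^k}-\sigma|\le d_k\sigma_1, \tag{3.12}$$
where $d_k\to0$ and $d_k$ depends only on $\lambda$.

Consider $q$ consecutive blocks of length $M$, and let $1\le m<M$. To bound the covariance of two blocks, separate the last $m$ terms of the earlier one and use Lemma 2.1. This gives
$$|\sigma_{qM}^2-q\sigma_M^2|\le q^2\big(2\lambda(m)^{1/2}\sigma_M^2+3m\sigma_1\sigma_M\big). \tag{3.13}$$
Take $M=2^k$, let $k\to\infty$ and then $m\to\infty$. We find $\sigma_{q2^k}^2/(q2^k)\to\sigma^2$ for each fixed $q$.

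Given an integer $Q$, every large $n$ can be written as $q2^k+u$ with $Q\le q<2Q$ and $0\le u<2^k$. By (3.8), $|\sigma_n-\sigma_{q2^k}|\le C_\lambda\sigma_1\sqrt{n/Q}$. Letting $n\to\infty$ and then $Q\to\infty$, we get $\sigma_n^2/n\to\sigma^2$. If $\sigma>0$, Lemma 2.2 gives (3.11) and the invariance principle. If $\sigma=0$, (3.11) is immediate.

It remains to show that $\sigma=0$ forces $\sigma_n$ to be bounded. For any $M$, the sums over blocks of length $M$ form a sequence in $\mathcal M(\lambda)$ with limiting variance zero. Choose $q=2^k$ with $d_k\le1/2$. Then (3.12), applied to these block sums, gives $\sigma_{qM}^2\le q\sigma_M^2/4$ for every $M$. Choose $m$ with $2q\lambda(m)^{1/2}\le1/4$. By (3.13), $\sigma_M\le6qm\sigma_1$ for all $M>m$. ∎

## 4. Necessity of the Condition

Call nonnegative numbers $\alpha_1,\alpha_2,\dots$ *admissible* if
$$\sum_{j\ge k}\alpha_j^2\le\frac{\lambda(2^{k+3})^2}{400}\qquad\text{for all }k\ge1. \tag{4.1}$$
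Put $\Gamma(n)=\sum_{j:\,2^j\le n}\alpha_j$. Admissibility implies $\alpha_j\le1/20$ and $\Gamma(n)\le\sqrt{\log_2n}$.

**Lemma 4.1.** (a) For each $n$ there is an admissible sequence with $\Gamma(n)\ge c\Lambda(n)-C$.

(b) If (1.5) fails, there is an admissible sequence with $\Gamma(n)\to\infty$.

*Proof.* For $l\ge0$ let $u_l=\lambda(2^{2^{l+1}+2})$. In case (a), replace $u_l$ by zero when $2^{l+1}>\log_2n$. Put
$$\alpha_j=\tfrac1{20}\,2^{-l/2}(u_l-u_{l+1}),\qquad2^l\le j<2^{l+1}.$$
For $2^l\le k<2^{l+1}$ the left side of (4.1) is at most $u_l^2/400$, so (4.1) holds. Since $2^{l/2}\ge c\sum_{i\le l}2^{i/2}$, interchanging the sums gives
$$\sum_j\alpha_j=\tfrac1{20}\sum_l2^{l/2}(u_l-u_{l+1})\ge c\sum_l2^{l/2}u_l .$$
The terms of (1.4) with $2^{l+2}\le k<2^{l+3}$ add up to at most $2\cdot2^{l/2}u_l$. In case (a), $\alpha_j=0$ for $2^j>n$. Both assertions follow. ∎

We now build a chain of amplifiers. Each one responds to the local mean of the one above it, and each uses its own range of scales.

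Let $P_0$ be a probability law and $g$ a bounded function with $\int g\,dP_0=0$ and $\int g^2dP_0=1$. Let $(\alpha_j)$ be admissible, with
$$\alpha_j=0\quad\text{whenever}\quad2^{j/2}<\|g\|_\infty . \tag{4.2}$$
Cut the positive integers into consecutive intervals $R_0,R_1,\dots$, closing each as soon as its sum of $\alpha_j$ reaches 6. Each completed interval has sum in $[6,7]$. Put $\ell_k=2^{\max R_k}$, so that $\ell_0+\dots+\ell_k\le2\ell_k$. The number $k(n)$ of completed intervals with $\ell_k\le n$ is at least $\Gamma(n)/7-1$.

Fix $L\ge1$ such that $R_0,\dots,R_{L-1}$ are completed. Let $Z_t^k$ ($t\in\mathbb Z$, $1\le k\le L$) be independent standard normal variables. Starting from $m_t^L=0$, define for $k=L,L-1,\dots,1$
$$W_t^k=Z_t^k+m_t^k,\qquad m_t^{k-1}=\sum_{j\in R_{k-1}}\alpha_j2^{-j/2}\operatorname{sgn}\big(W_{t-1}^k+\dots+W_{t-2^j}^k\big). \tag{4.3}$$
Given all the $Z$'s, let the $X_t$ be independent with laws $(1+m_t^0g)P_0$. Summing geometric series and using (4.2), we have
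$$|m_t^0g|\le\tfrac14,\qquad\qquad2^{j/2}|m_t^k|\le\tfrac14\quad(j\in R_{k-1}). \tag{4.4}$$
The sequence $\{X_t\}$ is stationary. By the symmetry $Z\to-Z$, its marginal law is $P_0$. We also consider *shifted* sequences, obtained by replacing $Z_t^k$ with $Z_t^k+\beta$ for one level $k$ and all $t$.

**Lemma 4.2.** All these sequences, shifted or not, belong to $\mathcal M(\lambda)$.

*Proof.* Fix $n$ and write $W^0=X$. Consider two arbitrary values of the past $(W_t^k:t\le0,\ 0\le k\le L)$. It suffices to bound the total variation distance between the two resulting laws of $(X_t)_{t\ge n}$.

Let $i$ be the least index below $L$ with $\ell_i\ge n/8$, or $i=L$ if there is none. Then $\ell_0+\dots+\ell_{i-1}<n/4$. Hence $(X_t)_{t\ge n}$ is produced from $(W_t^i)_{t>3n/4}$ by a random mechanism that does not involve the past. It is therefore enough to compare the two laws of the collection
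$$\{W_t^k:k>i,\ t\ge1\}\cup\{W_t^i:t>3n/4\}. \tag{4.5}$$

Given the higher levels, the variables at level $k$ and positive times are independent. With the same higher levels at positive times, the two pasts give the same $m_t^L$, and for $k<L$ they give values of $m_t^k$ differing by at most
$$2\sum_{j\in R_k,\ 2^j\ge t}\alpha_j2^{-j/2}.$$
For the variables in (4.5), only indices with $2^j\ge n/8$ appear in this sum.

Two values $m,m'$ contribute at most $\frac43(m-m')^2$ to the Kullback–Leibler divergence. This is clear at the normal levels. At level 0 it follows from the $\chi^2$ bound and (4.4). For any set $R$ of indices,
$$\sum_{t\ge1}\Big(\sum_{j\in R,\ 2^j\ge t}\alpha_j2^{-j/2}\Big)^2=\sum_{j,j'\in R}\alpha_j\alpha_{j'}2^{-|j-j'|/2}\le6\sum_{j\in R}\alpha_j^2 .$$
By the chain rule, applied from the top level downwards, the divergence between the two laws of (4.5) is at most $32\sum_{2^j\ge n/8}\alpha_j^2$. Pinsker's inequality and (4.1) give
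$$\phi(n)\le4\Big(\sum_{2^{j+3}\ge n}\alpha_j^2\Big)^{1/2}\le\lambda(n).\qquad∎$$

**Proposition 4.3.** Assume (4.1), (4.2) and $\|g\|_\infty^2\le n$. Put $\delta_n=\frac1{12}n^{-1/2}e^{\Gamma(n)/7}$.

(a) For each $\delta\in[0,\delta_n]$ there are two sequences in $\mathcal M(\lambda)$, with marginal laws $P_0$ and $(1+\delta g)P_0$, whose first $n$ terms have laws within $1/4$ in total variation.

(b) If $L\ge k(n)\ge1$, the unshifted sequence satisfies $\sigma_n^2(g)\ge ne^{2\Gamma(n)/7}/36$.

*Proof.* If $k(n)=0$, then $\delta_n\le1/(4\sqrt n)$, and independent sequences prove (a). So let $k=k(n)\ge1$ and $L\ge k$. Shift level $k$ by $\beta\in[0,1/(4\sqrt n)]$, using the same $Z$'s for all $\beta$, and count the shift as part of $m_t^k$.

Since $\operatorname{sgn}$ is monotone, each $m_t^i$ with $i\le k$ is nondecreasing in $\beta$. Let $d_i(\beta)$ be the increase of $Em_t^i$ over its value at $\beta=0$. Thus $d_k(\beta)=\beta$.

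Take $1\le i\le k$ and $j\in R_{i-1}$. Given the levels above $i$, the variable $2^{-j/2}(W_{t-1}^i+\dots+W_{t-2^j}^i)$ is $N(\mu,1)$, where
$$\mu=2^{-j/2}(m_{t-1}^i+\dots+m_{t-2^j}^i).$$
By (4.4) and $2^j\le n$, we have $|\mu|\le1$. The conditional mean of the sign is $2\Phi(\mu)-1$, whose derivative exceeds $0.48$ on $[-1,1]$. The shift increases $\mu$ pointwise, and by $2^{j/2}d_i(\beta)$ on average. Hence
$$d_{i-1}(\beta)\ge0.48\sum_{j\in R_{i-1}}\alpha_j\,d_i(\beta)\ge e\,d_i(\beta),\qquad\text{and so}\qquad d_0(\beta)\ge e^k\beta. \tag{4.6}$$
The shifted marginal law is $(1+d_0(\beta)g)P_0$. The function $d_0$ is continuous, since almost surely no sum in (4.3) vanishes at a given $\beta$. Also $d_0(0)=0$ and $d_0(1/(4\sqrt n))\ge\delta_n$. So $d_0$ takes every value in $[0,\delta_n]$.

The variables $X_1,\dots,X_n$ involve at most $n+2\ell_{k-1}\le3n$ of the $Z_t^k$. Therefore the $\chi^2$ divergence of their shifted law from their unshifted law is at most
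$$e^{3n\beta^2}-1\le e^{3/16}-1<\tfrac14 .$$
With Lemma 4.2 this proves (a). For (b), choose $\beta$ with $d_0(\beta)=\delta_n$. The shift changes the mean of $\sum_{t\le n}g(X_t)$ by $n\delta_n$. The Cauchy–Schwarz inequality then gives $n^2\delta_n^2\le\sigma_n^2(g)/4$. ∎

Let $\kappa_n$ be the supremum of $\sigma_n^2(h)/(n\sigma_1^2(h))$ over all sequences in $\mathcal M(\lambda)$ and all $h$ with $0<\sigma_1(h)<\infty$.

**Theorem 4.4.** For every rate $\lambda$ and every $n$,
$$c\,e^{c\Lambda(n)}\le\kappa_n\le C_\lambda\,e^{C\Lambda(n)}. \tag{4.7}$$
Moreover, the following statements are equivalent.

(i) Condition (1.5) holds.

(ii) For every centered square integrable real sequence in $\mathcal M(\lambda)$, $S_n/\sqrt n$ converges in distribution to a normal law, possibly degenerate.

(iii) For every centered $\pm1$-valued sequence in $\mathcal M(\lambda)$, $S_n/\sqrt n$ is bounded in probability.

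*Proof.* The upper bound is (3.8). For the lower bound take $P_0$ uniform on $\{-1,1\}$ and $g(x)=x$, and apply Lemma 4.1(a) and Proposition 4.3(b). If $k(n)=0$, then $\Lambda(n)\le C$ and the bound $\kappa_n\ge1$ suffices.

Theorem 3.3 shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails. Take $(\alpha_j)$ from Lemma 4.1(b), and let $L\to\infty$ along a subsequence on which the finite dimensional laws of the unshifted $\pm1$-valued sequences converge. The limit is stationary and centered. Inequality (2.1), with $\lambda(n)$ on the right, passes to the limit for cylinder sets and extends to all events by approximation. So the limit belongs to $\mathcal M(\lambda)$.

The bound of Proposition 4.3(b) also passes to the limit, and hence $\sigma_n^2/n\to\infty$. By Lemma 2.2, $S_n/\sigma_n\xrightarrow{D}N(0,1)$. Thus $S_n/\sqrt n$ is not bounded in probability. ∎

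## 5. Estimation of the Distribution Function

The following conditions are in force from now on.

(i) $K$ is a bounded symmetric density with compact support.

(ii) $f_0$ is a fixed density in $C^2(\mathbb R)$. It and its first two derivatives are bounded, $f_0''\in L^2$, and $\{f_0>0\}$ is an interval $I$.

(iii) $\mathcal D$ is the class of densities $f\in C^2(\mathbb R)$ such that $f_0/2\le f\le2f_0$, $\ \|(f-f_0)^{(i)}\|_\infty\le1$ for $i=0,1,2$, and $\|(f-f_0)''\|_2\le1$.

(iv) $\{X_t\}\in\mathcal M(\lambda)$, and its marginal density lies in $\mathcal D$.

For a functional $T$ define the minimax error
$$\mathcal R_n(T)=\inf_{\hat T}\ \sup\ E\min\{1,|\hat T-T(f)|\}.$$
The infimum is over all estimates based on $X_1,\dots,X_n$, and the supremum is over all sequences satisfying (iv). The positive constants $c_1,C_1$ may depend on $\lambda$, $K$, $f_0$ and $T$, but not on $n$ or on the sequence.

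We shall prove for three functionals that, for all large $n$,
$$c_1n^{-1/2}e^{c\Lambda(n)}\le\mathcal R_n(T)\le C_1n^{-1/2}e^{C\Lambda(n)}. \tag{5.1}$$
These bounds imply that $\mathcal R_n(T)=O(n^{-1/2})$ if and only if (1.5) holds.

We use Le Cam's two-point bound (see [12]). If two laws of the sample are within $1/4$ in total variation and the functional takes the values $T_0,T_1$, then
$$\mathcal R_n(T)\ge\tfrac38\min\{1,|T_1-T_0|\}. \tag{5.2}$$

**Lemma 5.1.** Let $\psi\in C^2$ have compact support in $I$ and integral zero. Suppose that $|T(f_0+\delta\psi)-T(f_0)|\ge c_1\delta$ for all small $\delta>0$. Then the lower bound in (5.1) holds.

*Proof.* Normalize $\psi$ so that $\int_I\psi^2/f_0=1$. Let $P_0$ have density $f_0$, and put $g=\psi/f_0$. Take $(\alpha_j)$ from Lemma 4.1(a) and set the first few terms to zero, so that (4.2) holds. This reduces $\Gamma(n)$ by at most a constant. Since $\delta_n\to0$, we have $f_0+\delta_n\psi\in\mathcal D$ for large $n$. Now apply Proposition 4.3(a) and (5.2). ∎

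By (4.4), the sequences in this proof have bounded continuous joint densities of every order. Conditions of that kind therefore do not remove the loss.

**Theorem 5.2.** Let $x\in I$.

(a) For any rate $\lambda$, (5.1) holds for $T=F(x)$. The upper bound is attained by $F_n(x)$ whenever $na_n^4\to0$.

(b) If (1.5) holds and $na_n^4\to0$, then
$$\sqrt n\,(F_n(x)-F(x))\xrightarrow{D}N\big(0,\sigma^2(h_x)\big),\qquad h_x=1_{(-\infty,x]}-F(x).$$

*Proof.* Put $K^*(y)=\int_{-\infty}^yK$. Then $F_n(y)$ is the average of the variables $K^*((y-X_t)/a_n)$, which lie in $[0,1]$. By the symmetry of $K$, its bias is at most $C_1a_n^2$. Hence
$$\sup_yE(F_n(y)-F(y))^2\le\kappa_n/n+C_1a_n^4 . \tag{5.3}$$
With (4.7) this gives the upper bound in (a). For the lower bound use Lemma 5.1 with any $\psi$ such that $\int_{-\infty}^x\psi\ne0$.

Under (1.5), $\kappa_n$ is bounded. If $x_n\to x$, then $K^*((x_n-X_0)/a_n)\to1(X_0\le x)$ in $L^2$. Applying the definition of $\kappa_n$ to the difference, we get
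$$\sqrt n\,(F_n(x_n)-F(x_n))=n^{-1/2}\sum_{t=1}^nh_x(X_t)+o_P(1). \tag{5.4}$$
Theorem 3.3 now proves (b). ∎

## 6. Estimation of the Quantiles

**Theorem 6.1.** Let $0<p<1$.

(a) For any rate $\lambda$, (5.1) holds for $T=\xi_p$. The upper bound is attained by $\hat\xi_p$ whenever $na_n^4\to0$.

(b) If (1.5) holds and $na_n^4\to0$, then
$$\sqrt n\,(\hat\xi_p-\xi_p)\xrightarrow{D}N\big(0,\ \sigma^2(h_{\xi_p})/f^2(\xi_p)\big).$$

*Proof.* Since $f\le2f_0$, the quantile stays in a fixed compact subset of $I$. Since $f\ge f_0/2$, there is $u_0>0$ such that $f\ge c_1$ on $[\xi_p-u_0,\xi_p+u_0]$ for all $f\in\mathcal D$. The events $\{\hat\xi_p\le y\}$ and $\{F_n(y)\ge p\}$ coincide. So (5.3) and Chebyshev's inequality give
$$P(|\hat\xi_p-\xi_p|>u)\le C_1\kappa_n/(nu^2),\qquad0<u\le u_0 .$$
Integrating, we obtain $E\min\{1,|\hat\xi_p-\xi_p|\}\le C_1\sqrt{\kappa_n/n}$, which is the upper bound.

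For the lower bound let $\xi$ be the $p$-th quantile of $f_0$, and choose $\psi$ with $\int_{-\infty}^\xi\psi\ne0$. The densities in $\mathcal D$ are uniformly bounded, so the quantile of $f_0+\delta\psi$ differs from $\xi$ by at least $c_1\delta$. Lemma 5.1 applies.

For (b), take $x_n=\xi_p+u/\sqrt n$ in (5.4). Then
$$P\big(\sqrt n(\hat\xi_p-\xi_p)\le u\big)=P\Big(n^{-1/2}\sum_{t=1}^nh_{\xi_p}(X_t)+uf(\xi_p)+o_P(1)\ge0\Big).$$
By Theorem 3.3 this converges to the stated distribution function at each of its continuity points. ∎

## 7. Estimation of the Failure Rate

The estimate $f_n(x)$ uses only the observations that fall near $x$. Such observations are rare, and by (3.9) the short scales then do not matter. The threshold is accordingly different. We put $r_n(x)=0$ when $F_n(x)=1$.

**Theorem 7.1.** Let $x\in I$. For any rate $\lambda$ and all large $n$,
$$c_1n^{-2/5}\exp\big(c\lambda(8n)\sqrt{\log n}\big)\le\mathcal R_n(r(x))\le C_1n^{-2/5}\exp\big(C\lambda(n^{1/64})\sqrt{\log n}\big). \tag{7.1}$$
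The upper bound is attained by $r_n(x)$ with $a_n=n^{-1/5}$. In particular, $\mathcal R_n(r(x))=O(n^{-2/5})$ if and only if $\lambda(n)=O((\log n)^{-1/2})$.

*Proof.* For large $n$, the variable $K((x-X_0)/a_n)$ is nonzero with probability at most $C_1a_n\le n^{-1/8}$. Its second moment is at most $C_1a_n$. The bias of $f_n(x)$ is at most $C_1a_n^2$. By (3.9), $E|f_n(x)-f(x)|$ is bounded by the right side of (7.1).

Since $\kappa_n=n^{o(1)}$, (5.3) gives $E|F_n(x)-F(x)|\le C_1n^{-2/5}$. Also $1-F(x)\ge c_1$ on $\mathcal D$. Considering separately the event $|F_n(x)-F(x)|\le(1-F(x))/2$ and its complement, we find
$$\min\{1,|r_n(x)-r(x)|\}\le C_1\big(|f_n(x)-f(x)|+|F_n(x)-F(x)|\big).$$
This proves the upper bound.

For the lower bound let $J=\lfloor\log_2n\rfloor$. Put $\alpha_j=\lambda(8n)/(20\sqrt J)$ for $J/2<j\le J$, and $\alpha_j=0$ otherwise. This sequence is admissible, and $\Gamma(n)\ge\lambda(8n)\sqrt J/40$.

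Choose an even $\psi\in C^2$ supported in $[-1,1]$, with $\psi(0)=1$ and $\int\psi=0$. Put
$$b=n^{-1/5}e^{2\Gamma(n)/35},\qquad f_1(y)=f_0(y)+c_2b^2\psi\big((y-x)/b\big),$$
where $c_2>0$ is a small constant. Since $b\to0$, we have $f_1\in\mathcal D$ for large $n$.

Write $f_1=(1+\delta g)f_0$ with $\delta>0$ and $\int g^2f_0=1$. Then $\delta\le C_1c_2b^{5/2}\le\delta_n$ if $c_2$ is small enough. Also $\|g\|_\infty\le C_1b^{-1/2}\le C_1n^{1/10}$, so (4.2) and $\|g\|_\infty^2\le n$ hold for large $n$.

Because $\psi$ is even, the two densities have the same value of $F(x)$. Their failure rates at $x$ therefore differ by at least $c_2b^2$. Proposition 4.3(a) and (5.2) give the lower bound. The last assertion follows from (7.1) and the monotonicity of $\lambda$. ∎

## 8. Estimation of the Functional $\int\gamma(x)f^2(x)\,dx$

**Theorem 8.1.** Let $\gamma$ be bounded and measurable.

(a) Suppose that $\gamma f_0$ is not almost everywhere constant on $I$. Then, for any rate $\lambda$, (5.1) holds for $T=\theta(F)$. The upper bound is attained by $\theta_n(F)$ with $a_n=n^{-1/3}$.

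(b) If (1.5) holds, $na_n^4\to0$ and $na_n^2\to\infty$, then
$$\sqrt n\,(\theta_n(F)-\theta(F))\xrightarrow{D}N(0,4\sigma^2(h)),\qquad h=\gamma f-\theta(F).$$

*Proof.* Let $h_n$ be the convolution of $\gamma f$ with $a_n^{-1}K(\cdot/a_n)$. Then
$$\theta_n(F)-\theta(F)=\frac2n\sum_{t=1}^n\big(h_n(X_t)-Eh_n(X_t)\big)+2\int\gamma f\,(Ef_n-f)+\int\gamma\,(f_n-f)^2 . \tag{8.1}$$
Taylor's formula gives $\|Ef_n-f\|_2\le C_1a_n^2$. Applying the definition of $\kappa_n$ at each point and integrating, we get
$$E\|f_n-Ef_n\|_2^2\le\frac{\kappa_n}{na_n}\int K^2 .$$
So the last two terms of (8.1) have expected absolute value at most $C_1(a_n^2+\kappa_n/(na_n))$. The $h_n$ are uniformly bounded, so the first term has variance at most $C_1\kappa_n/n$. With (4.7), this proves the upper bound in (a).

By the assumption in (a), there is a $\psi\in C^2$ with compact support in $I$ such that $\int\psi=0$ and $\int\gamma f_0\psi\ne0$. Passing from $f_0$ to $f_0+\delta\psi$ changes the functional by $2\delta\int\gamma f_0\psi+O(\delta^2)$. Lemma 5.1 gives the lower bound.

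Under the conditions of (b), $\kappa_n$ is bounded, and the last two terms of (8.1) are $o_P(n^{-1/2})$. Moreover $h_n\to\gamma f$ in $L^2(dx)$, and hence in $L^2(f\,dx)$. Replacing $h_n$ by $\gamma f$ therefore changes the first term by $o_P(n^{-1/2})$. Theorem 3.3 completes the proof. ∎
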